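\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step~#1.}}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
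\numberwithin{equation}{section}

\title{Learning an importance proposal on a convex class\\ from a single pilot run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of an unnormalized density are needed to learn an importance proposal, when the target lies in a known convex class. Suppose that some procedure, possibly adaptive or fed with exact draws from the target, turns $H$ nats of information into a proposal whose weights can be truncated at $M$ with expected loss of mass at most $\eps$. We prove that $MH/\eps$ evaluations at independent points, drawn from one fixed pilot distribution, achieve the same. This holds up to factors polylogarithmic in $H/\eps$ in the number of evaluations, the truncation level and the loss, and it requires no other assumption on the class. We prove a converse, valid for all adaptive algorithms, on classes defined by a convex constraint on a marginal, with atomless fibres and bounded marginal and conditional densities. We also show that, on general convex classes, preserving the loss up to a constant factor can force a superlinear power of $H$. Only evaluations are counted: the pilot distribution comes from a fixed point argument, and no efficient implementation is claimed.
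\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Importance sampling} estimates averages under a \emph{target} density $\eta$ by weighting draws from a \emph{proposal} density $\nu$. A good proposal is rarely known beforehand, and adaptive methods try to learn one from evaluations of $\eta$. They face a circular difficulty: informative evaluations are made where the target has its mass, and finding that mass is the very purpose of the proposal. The usual answer is to iterate, as in the cross-entropy method~\cite{RK} or in population Monte Carlo~\cite{DGMR}.\medskip

C\'erou, H\'eas and Rousset~\cite{CHR} considered targets that are expensive to evaluate but are known to belong to a \emph{convex} class $\calC$. They showed, under an atomlessness condition, that the entropy minimizer $\mu_\ast$ of $\calC$ is the best proposal in the worst case, before any evaluation is made. They then suggested using a preliminary run to improve the proposal, possibly several times over, and left the study of such procedures open \cite[Section~4.2]{CHR}. This raises two questions. How many evaluations does it take to learn a good proposal on a convex class? And is it necessary to iterate?\medskip

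We measure the quality of a proposal by the mass that is lost when the weights $\eta/\nu$ are truncated at a level $M$:
\[
\Delta(\eta,M\nu)=\int(\eta-M\nu)_+\,\d\pi ,
\]
where $\pi$ is the reference measure. We call $M$ the \emph{cost} and $\Delta$ the \emph{defect}. These two numbers bound the actual error of importance sampling from both sides, see Section~\ref{sec:size}.

Our benchmark is an \emph{$(H,M,\eps)$-scheme} (Definition~\ref{def:scheme}). This is any way of producing a proposal of cost $M$ and expected defect at most $\eps$ which carries at most $H$ nats of information about the target. How the information is obtained is irrelevant. It may come from adaptive evaluations at finite precision, from exact draws of a target with bounded relative entropy, or from an expert who knows $\eta$ and picks the best of $\e^H$ proposals.\medskip

The main result (Theorem~\ref{th:pilot}) states that, on a convex class, every scheme can be replaced by a single \emph{pilot run}. There is one density $\mu$, independent of the target, such that
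\begin{equation}\label{eq:intro}
m\leq C\,\frac{MH}{\eps}\,L^3,\qquad L=\ln(H/\eps),
\end{equation}
evaluations of the unnormalized target at i.i.d.\ points drawn from $\mu$ yield a proposal of cost $CLM$ and expected defect at most $CL\eps$. Thus a nat of information is paid at roughly the price $M$ of one effective draw from the \emph{final} proposal, although that proposal is not yet known.\medskip

The second result (Theorem~\ref{th:converse}) is a converse that holds class by class. It concerns the push-forward classes with atomless fibres of~\cite{CHR}, when conditional densities are bounded by $M$ and marginals are bounded by $\e^h$ times one of them. There, any adaptive algorithm making $m$ exact evaluations gives a scheme with only $H\leq C(m/M)\ln(2+h)$. For proposals of cost of order $M$, the product $MH$ is therefore the right number of evaluations, and \emph{one pilot run matches every adaptive algorithm}. Both statements hold up to a factor $1/\eps$ in the number of evaluations and logarithmic factors in evaluations, cost and defect (Corollary~\ref{cor:noadapt}).

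The logarithmic loss in the defect reflects a real trade-off. For each integer $J$, Theorem~\ref{th:pilot} achieves defect $CJ\eps$ with a number of evaluations growing like $H^{1+1/J}$, up to logarithms. Theorem~\ref{th:tradeoff} gives convex classes on which $H^{1+1/(J+1)}$ evaluations, even adaptive ones, leave a defect of at least $J\eps/4$. Finally, the best pilot is not the best proposal: a pilot run drawn from $\mu_\ast$ can need nearly the square of the number of evaluations in~\eqref{eq:intro} (Proposition~\ref{pro:counter}).\medskip

Earlier analyses of adaptive importance sampling concern given algorithms or given estimators of the proposal~\cite{DGMR,DP,AM,AKW}. The closest formulation of our question is due to Chewi, Gerber, Lu, Le~Gouic and Rigollet~\cite{Chewi}. They determined how many evaluations a deterministic algorithm needs to build a rejection envelope, for five shape-constrained classes. For general classes, the standard tool is sensitivity sampling~\cite{LS}, which multiplies the cost of a fixed proposal by a measure of complexity. Here the first factor can be of order $MH$, which leads to $MH^2$. For \emph{linear subspaces} of $L^1$, this product is avoided by Lewis' change of density: see Bourgain, Lindenstrauss and Milman~\cite{BLM}, Talagrand~\cite{Tal}, the recent linear bound of Reis and Rothvoss~\cite{RR}, and~\cite{CD,PPP} for regression. Those results rely on finite dimension. The classes considered here need not even be totally bounded in $L^1$, so that the target itself cannot in general be learned.

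Our key step, Proposition~\ref{pro:peaks}, says that the part of the target lying above height $kM$ is controlled by only about $H/k$ nats. It plays the role of the entropy estimate of~\cite{BLM}, from which we also take the idea of slicing by height. Its proof uses convexity to hide the target in a mixture of $k$ targets. The resulting division of information by $k$ is the direct sum argument of communication complexity~\cite{BJKS}. Drawing candidates from a reference law is borrowed from channel simulation~\cite{HJMR}.\medskip

Section~\ref{sec:schemes} defines algorithms and schemes. Section~\ref{sec:main} contains the three theorems, their proofs, and the counter-example. Applications to mixture proposals and to the cross-entropy method are given in Section~\ref{sec:appl}. Section~\ref{sec:size} relates the defect to sample size and to relative entropy. Two lemmas are proved in the appendices.

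\section*{Notation}
$(E,\pi)$ is a standard Borel probability space, $\norm{\cdot}$ is the norm of $L^1(\pi)$, and $\calD\subset L^1(\pi)$ is the set of probability densities. Random elements of $L^1(\pi)$ are evaluated through a jointly measurable version. $\Ent$ denotes relative entropy and $I$ mutual information. The letter $C$ stands for a numerical constant whose value may change from line to line.

\section{Proposals learned from limited information}\label{sec:schemes}

\subsection{Defect and algorithms}
For non-negative $f,u\in L^1(\pi)$ we write
\[
\Delta(f,u)=\norm{(f-u)_+}.
\]
This quantity is increasing in $f$, decreasing in $u$, and jointly convex and positively homogeneous.

An \emph{adaptive algorithm} with $m$ evaluations chooses points $x_1,\ldots,x_m$ one after the other, observes the target at each of them, and returns some $\hat\nu\in\calD$. Each choice, and the output, is a measurable function of a random seed and of the earlier answers, defined for all real answers. A \emph{pilot run} is the special case in which the points are i.i.d.\ with a fixed density $\mu$. In our upper bounds only $Z\eta$ is observed, with $Z>0$ unknown. Our lower bounds hold even when $Z=1$ is known.

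\subsection{Schemes}
\begin{Def}\label{def:scheme}
An \emph{$(H,M,\eps)$-scheme} for $\calC\subset\calD$ is a family $(K_\eta)_{\eta\in\calC}$ of probability laws on $\calD$ such that, for some law $K_0$ and all $\eta\in\calC$,
\[
\Ent(K_\eta\mid K_0)\leq H,\qquad \int\Delta(\eta,M\nu)\,K_\eta(\d\nu)\leq\eps .
\]
\end{Def}
No regularity of $\eta\mapsto K_\eta$ is required. Here are three ways in which the bound on information arises.

\begin{Exa}[Lists]\label{ex:list}
If the proposal is selected, in any manner, from a fixed list of at most $\e^H$ densities, take $K_0$ uniform on the list.
\end{Exa}

\begin{Exa}[Finite precision]
Suppose that a randomized adaptive algorithm receives $B$ bits in total about the target, for instance rounded values, gradients or moments. Let $K_0$ be the law of its output when these bits are replaced by fair coins. Then $K_\eta\leq 2^BK_0$, so that one can take $H=B\ln2$.
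\end{Exa}

\begin{Exa}[Exact draws]\label{ex:draws}
Let $\calC$ be convex, with $\Ent(\eta\mid\pi)\leq h$ on $\calC$. Assume that it contains its entropy minimizer $\mu_\ast$, and put $h_\ast=\Ent(\mu_\ast\mid\pi)$. The Pythagorean inequality~\cite{Csi} gives $\Ent(\eta\mid\mu_\ast)\leq h-h_\ast$ on $\calC$. If the proposal is computed from $n$ independent draws of $\eta$, let $K_0$ be its law when the draws come from $\mu_\ast$. By data processing, one can take $H=n(h-h_\ast)$.
\end{Exa}

\section{Main results}\label{sec:main}

\subsection{The general pilot theorem}

\begin{The}\label{th:pilot}
Let $\calC\subset\calD$ be convex and admit an $(H,M,\eps)$-scheme, with $H\geq3$, $M\geq1$ and $0<\eps\leq1/2$. Let $J\geq1$ be an integer. Then there is a pilot run with
\begin{equation}\label{eq:m}
m\leq C\,J\,\frac{M\,H^{1+1/J}}{\eps}\,\ln^2(H/\eps)
\end{equation}
evaluations of $Z\eta$ whose output satisfies, for all $\eta\in\calC$ and all $Z>0$,
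\[
\E\,\Delta(\eta,\,CJM\hat\nu)\leq CJ\eps .
\]
\end{The}
The choice $J=\lceil\ln H\rceil$ gives~\eqref{eq:intro}.

\begin{Rem}
Convexity cannot be dropped. The Dirac masses on $n$ points have a $(\ln n,1,0)$-scheme. Yet $o(n)$ evaluations miss a uniformly placed mass with probability $1-o(1)$, and any proposal of cost $o(n)$ then has expected defect $1-o(1)$.
\end{Rem}

The theorem rests on the following description of the high values of the targets. Set
\[
\kappa=1600,\qquad r_k=1+2\lceil\log_2k\rceil,\qquad \alpha_k=\tfrac14\exp(-6r_kH/k).
\]

\begin{Pro}\label{pro:peaks}
Under the assumptions of Theorem~\ref{th:pilot}, for each integer $k\geq1$ there are a density $\mu_k$ and a law $Q_k$ on $\set{g\geq0:\norm{g}\leq\kappa M}$ such that
\begin{equation}\label{eq:peaks}
\forall\eta\in\calC,\qquad Q_k\set{g:\ \Delta(\eta,\,32kM\mu_k+g)\leq\kappa\eps}\geq\alpha_k .
\end{equation}
\end{Pro}
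The essential point is that the bounds on the mass of $g$ and on the defect do not grow with $k$.

\begin{proof}
By Lemma~\ref{lem:compact}, it is enough to obtain~\eqref{eq:peaks} for $\eta$ in a finite set $\calA\subset\calC$. Write $r=r_k$.

\step{1} \emph{Hiding the target in a mixture.} Let $P$ be a probability on $\calA$, and let $f_1,\ldots,f_k$ be i.i.d.\ with law $P$. By convexity $S=\frac1k\sum_if_i$ belongs to $\calC$. Given $f_1,\ldots,f_k$, draw $W$ from $K_S$, and put $U=(S-MW)_+$. The functions $\bar W=\E W$ and $\bar U=\E U$ satisfy $\norm{\bar W}=1$ and $\norm{\bar U}\leq\eps$. Let $\mu$ be the density proportional to $M\bar W+\bar U$, so that
\[
M\bar W+\bar U\leq 2M\mu .
\]
Let $q$ be the law of $W$, and let $q_f$ be its law when $f_1$ is frozen at $f\in\calA$. The latter makes sense even if $P(f)=0$. The $f_i$ are independent and play symmetric roles, so that
\begin{equation}\label{eq:info}
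\sum_fP(f)\,\Ent(q_f\mid q)=I(f_1;W)\leq\frac{I(f_1,\ldots,f_k;W)}{k}\leq\frac{\E\,\Ent(K_S\mid K_0)}{k}\leq\frac Hk .
\end{equation}

\step{2} \emph{Removing the other components.} Given $f_1$, take $r$ independent copies $(W^j,U^j)$ of $(W,U)$, drawing $f_2,\ldots,f_k$ afresh for each copy. Let $W^\ast$ and $U^\ast$ be the pointwise medians of the $W^j$ and of the $U^j$. Since $f_1\leq kS$, we have $f_1\leq kMW^j+kU^j$ for every $j$. At a given point, at most $(r-1)/2$ indices satisfy $W^j>W^\ast$, and at most $(r-1)/2$ satisfy $U^j>U^\ast$. Some index satisfies neither, whence $f_1\leq kMW^\ast+kU^\ast$. Define
\[
g=kM(W^\ast-16\bar W)_+,\qquad \zeta=k(U^\ast-16\bar U)_+ .
\]
Then
\begin{equation}\label{eq:dom}
f_1\leq32kM\mu+g+\zeta ,
\end{equation}
and Lemma~\ref{lem:median}, applied to $W$ and to $U$, gives
\begin{equation}\label{eq:masses}
\E\norm{g}\leq257M,\qquad\E\norm{\zeta}\leq257\eps .
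\end{equation}

\step{3} \emph{Choosing $P$.} Denote by $\E_f$ the expectation with $f_1$ frozen at $f$, the functions $\bar W$, $\bar U$ and $\mu$ being still those associated with $P$. Set
\[
\Phi(P,f)=\frac kH\,\Ent(q_f\mid q)+\frac{\E_f\norm{g}}{257M}+\frac{\E_f\norm{\zeta}}{257\eps}.
\]
The laws $q_f$ and $q$, the law of the copies under $\E_f$, and the functions $\bar W,\bar U$ are all finite mixtures with weights polynomial in $P$. Moreover $g$ and $\zeta$ are Lipschitz functions of $\bar W$ and $\bar U$ in $L^1$. Since relative entropy is jointly lower semicontinuous, the sets $\set{P:\Phi(P,f)\leq3}$, $f\in\calA$, are closed.

By~\eqref{eq:info} and~\eqref{eq:masses}, every $P$ belongs to one of these sets with $P(f)>0$. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed subsets of a simplex with this covering property have a common point. We can thus fix $P$ such that $\Phi(P,f)\leq3$ for \emph{all} $f\in\calA$.

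\step{4} \emph{Changing the law.} The function $g$ depends only on $(W^1,\ldots,W^r)$. So does the event
\[
G_f=\set{\norm{g}\leq\kappa M,\quad\Delta(f,32kM\mu+g)\leq\kappa\eps}.
\]
Since $\kappa\geq6\cdot257$, Markov's inequality and~\eqref{eq:dom} give $q_f^{\otimes r}(G_f)\geq1/2$. By data processing,
\[
\frac{3rH}{k}\geq\Ent(q_f^{\otimes r}\mid q^{\otimes r})\geq\frac12\ln\frac1{q^{\otimes r}(G_f)}-\ln2 ,
\]
that is, $q^{\otimes r}(G_f)\geq\alpha_k$. We take $\mu_k=\mu$, and for $Q_k$ the law of $g\one_{\norm{g}\leq\kappa M}$ under $q^{\otimes r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pilot}]
A defect never exceeds $1$, so we may assume that $\kappa\eps\leq1/4$.

\step{1} \emph{The pilot density.} First apply Proposition~\ref{pro:peaks} with $k=\lceil H\ln H\rceil$, for which $\alpha_k\geq1/C$. Let $\bar g$ be the mean of $Q_k$. Conditionally on the event in~\eqref{eq:peaks}, the mean of $g$ is at most $\bar g/\alpha_k$. Jensen's inequality then gives $\Delta(\eta,32kM\mu_k+\bar g/\alpha_k)\leq\kappa\eps$. Hence there is a density $\mu_\infty$ such that
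\begin{equation}\label{eq:static}
\forall\eta\in\calC,\qquad\Delta\big(\eta,\,(CMH\ln H)\,\mu_\infty\big)\leq\kappa\eps .
\end{equation}
For $0\leq j<J$, let $k_j=\lceil H^{j/J}\rceil$ and $t_j=32(J+1)Mk_j$. Define
\[
\mu=\frac1{J+1}\Big(\mu_\infty+\sum_{j<J}\mu_{k_j}\Big),\qquad t_J=C(J+1)MH\ln H ,
\]
with $C$ so large that $t_J\geq t_{J-1}$ and $\Delta(\eta,t_J\mu)\leq\kappa\eps$ on $\calC$. The pilot sample is drawn from $\mu$ and split in two parts.

\step{2} \emph{A rough normalization.} Let $Y=(\eta/\mu)(X)$ with $X\sim\mu$. Then $\E Y\leq1$, while $\min(Y,t_J)$ has mean at least $3/4$ and variance at most $t_J$. By the inequalities of Markov and Chebyshev, the average of $\lceil128t_J\rceil$ copies of $Y$ lies in $[1/2,8]$ with probability at least $3/4$. From the first part of the sample, we compute the median $\hat Z$ of $C\ln(1/\eps)$ such averages of $ZY$. With probability at least $1-\eps$, the function $f=Z\eta/(2\hat Z)$ satisfies
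\begin{equation}\label{eq:rough}
\eta/16\leq f\leq\eta .
\end{equation}
The complementary event adds at most $\eps$ to the expected defect, whatever the output. From now on we condition on the first part of the sample and assume~\eqref{eq:rough}.

\step{3} \emph{Covering one slice.} For $j<J$, consider the slice
\[
f_j=\min\big((f-t_j\mu)_+,\ (t_{j+1}-t_j)\mu\big),
\]
and put $\ell_j(g)=\Delta(f_j,g)$. Then $\ell_j(g)\leq\Delta(\eta,t_j\mu+g)\leq1$. Draw a list of $n_j=\lceil\alpha_{k_j}^{-1}\ln(1/\eps)\rceil$ independent candidates from $Q_{k_j}$. This requires no evaluation. By~\eqref{eq:peaks}, one of them has $\ell_j\leq\kappa\eps$ with probability at least $1-\eps$. The minimum of $\ell_j$ over the list thus has mean at most $(\kappa+1)\eps$.

Let $X_1,\ldots,X_{m'}$ be the second part of the sample, with
\[
m'=\Big\lceil\eps^{-1}\max_{j<J}t_{j+1}\ln n_j\Big\rceil .
\]
We choose a candidate $\hat g_j$ that minimizes
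\[
\hat\ell_j(g)=\frac1{m'}\sum_{i=1}^{m'}\frac{(f_j-g)_+}{\mu}(X_i).
\]
Condition on the list. The terms of this sum lie in $[0,t_{j+1}]$ and have mean $\ell_j(g)$. Since $\e^{-y}\leq1-y/2$ on $[0,1]$, each candidate satisfies
\[
\E\exp\Big(\frac{m'}{t_{j+1}}\big(\tfrac12\ell_j(g)-\hat\ell_j(g)\big)\Big)\leq1 .
\]
Summing over the list and using Jensen's inequality, we get
\[
\E\max_g\big(\tfrac12\ell_j(g)-\hat\ell_j(g)\big)\leq\frac{t_{j+1}\ln n_j}{m'}\leq\eps .
\]
Therefore $\E\,\ell_j(\hat g_j)\leq2\min_g\ell_j(g)+2\eps$. Averaging over the list gives $\E\,\ell_j(\hat g_j)\leq(2\kappa+4)\eps$.

\step{4} \emph{The output.} Let $u=t_0\mu+\sum_{j<J}\hat g_j$ and $\hat\nu=u/\norm{u}$. We have $\norm{u}\leq CJM$. From~\eqref{eq:rough} and
\[
f=\min(f,t_0\mu)+\sum_{j<J}f_j+(f-t_J\mu)_+ ,
\]
we obtain
\[
\E\,\Delta(\eta,16u)\leq16\,\E\,\Delta(f,u)\leq16\Big(\sum_{j<J}\E\,\ell_j(\hat g_j)+\kappa\eps\Big)\leq CJ\eps .
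\]
Finally, $t_{j+1}\leq CJMH^{(j+1)/J}\ln H$ and $\ln n_j\leq CH^{1-j/J}\ln(H/\eps)$. Both parts of the sample therefore obey~\eqref{eq:m}.
\end{proof}

\begin{Rem}
By~\eqref{eq:static}, a fixed proposal already has cost $CMH\ln H$. Learning is thus useful when many effective draws are wanted, since each of them then costs of order $JM$ evaluations instead.
\end{Rem}

\subsection{A converse in the atomless case}

In~\cite{CHR}, the class is described through the push-forward by a map $T:E\to F$ whose conditional distributions are atomless. Up to a change of variables, $T$ is then a coordinate projection, see \cite[Appendix~B]{CHR}. We therefore take
\[
E=F\times[0,1),\qquad\pi=\pi_T\otimes\mathrm{Leb},\qquad\eta_T(t)=\int_0^1\eta(t,s)\,\d s ,
\]
with $F$ standard Borel. Let $\calC_T$ be a convex set of probability densities on $(F,\pi_T)$, let $M\geq4$, and consider the convex class
\begin{equation}\label{eq:class}
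\calC=\set{\eta\in\calD:\ \eta_T\in\calC_T,\quad\eta(t,s)\leq M\eta_T(t)}.
\end{equation}
Within each fibre, the target may for instance be concentrated on an arbitrary event of probability $1/M$. In particular $\calC$ is not totally bounded in $L^1$. A user who knew the marginal $\eta_T$ would have a proposal of cost $M$ with no defect.

\begin{The}\label{th:converse}
Let $\calC$ be given by~\eqref{eq:class}. Assume that $\calC_T$ contains a positive density $\rho_0$ such that $\rho\leq\e^h\rho_0$ for all $\rho\in\calC_T$. Suppose that an adaptive algorithm with $m$ exact evaluations achieves $\E\,\Delta(\eta,aM\hat\nu)\leq\eps$ for every $\eta\in\calC$, where $a\geq1$. Then $\calC$ admits an $(H,4aM,2\eps)$-scheme with
\[
H=\frac mM\,\big(4+2\ln(2+2h)\big).
\]
\end{The}
The dependence on the bound $\e^h$ is doubly logarithmic. Applying Theorem~\ref{th:pilot} to this scheme, with $J=\lceil\ln H\rceil$, gives the following.

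\begin{Cor}\label{cor:noadapt}
Under the assumptions of Theorem~\ref{th:converse}, let $m\geq M$, $0<\eps\leq1/4$ and $L=\ln\big((2+h)m/\eps\big)$. There is a pilot run with at most $Ca\,mL^4/\eps$ evaluations of $Z\eta$ such that $\E\,\Delta(\eta,CLaM\hat\nu)\leq CL\eps$ for every $\eta\in\calC$.
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
We may assume that the algorithm always queries $m$ distinct points. Fix $\rho\in\calC_T$, and define
\[
\sigma=\frac{\rho+\rho_0}2\in\calC_T,\qquad v=M\rho_0\,2^{\lfloor\log_2(\sigma/\rho_0)\rfloor},\qquad p=\frac\sigma v .
\]
Then $v\leq M\sigma<2v$, so that $p<2/M$. The exponent in $v$ belongs to $\set{-1,\ldots,\lfloor h/\ln2\rfloor}$, a set of cardinality $D\leq2+2h$.

\step{1} \emph{An oracle that reveals little.} Let $O_\rho$ be the random oracle that answers a query $(t,s)$ by $v(t)$ with probability $p(t)$, and by $0$ otherwise, independently of the past. For $\eta\in\calC$ with $\eta_T=\rho$, let $K_\eta$ be the law of $\hat\nu_T$ when the algorithm is run with $O_\rho$. Here $\hat\nu_T$ is seen as a density on $E$ that does not depend on $s$.

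Define $K_0$ in the same way from the oracle that answers $0$ with probability $1-2/M$, and otherwise $M\rho_0(t)2^i$ with $i$ uniform among the $D$ possible exponents. For one answer, the relative entropy between the two oracles is
\[
p\ln\frac{pMD}{2}+(1-p)\ln\frac{1-p}{1-2/M}\leq\frac{2\ln D+4}{M}.
\]
The chain rule and data processing give $\Ent(K_\eta\mid K_0)\leq H$.

\step{2} \emph{The oracle is a limit of admissible targets.} Put
\[
\Psi(\nu)=\int\sigma\,\Big(1-\frac{aM\nu}{v}\Big)_+\d\pi\ \in[0,1].
\]
We claim that $\E\,\Psi(\hat\nu)\leq\eps$ under $O_\rho$.

Take a refining sequence of finite measurable partitions of $F$ that separates points. At stage $n$, a \emph{cell} is the product of an element of the $n$-th partition by a dyadic interval of length $2^{-n}$. Attach to the cells $c$ independent uniform variables $\theta_c\in[0,1)$, and set
\[
\eta_n(t,s)=v(t)\,\one\set{(2^ns+\theta_c)\bmod1<p(t)},\qquad(t,s)\in c .
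\]
Every realization has marginal $\sigma$ and is bounded by $M\sigma$, so it belongs to $\calC$.

Run the algorithm on $\eta_n$. Given the seed and the answers, the variables $\theta_c$ of the unvisited cells are still uniform. At a point of such a cell, the conditional mean of $(\eta_n-aM\hat\nu)_+$ is $p\,(v-aM\hat\nu)_+$, which is the integrand of $\Psi(\hat\nu)$. The integral of $\sigma$ over the visited cells is at most $m2^{-n}$. Hence $\E\,\Psi(\hat\nu)\leq\eps+m2^{-n}$ for this run.

This run can be coupled with the run under $O_\rho$ so that they agree until some cell is queried twice. Under $O_\rho$ the $m$ queries are distinct and their law does not depend on $n$. The probability of a disagreement thus tends to $0$, and the claim follows.

\step{3} \emph{The defect of the scheme.} Let $\eta\in\calC$ have marginal $\rho$. Then $\eta\leq2M\sigma\leq4v$, so that
\[
(\eta-4aM\hat\nu_T)_+\leq\eta\,\Big(1-\frac{aM\hat\nu_T}{v}\Big)_+ .
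\]
Integrating and using $\rho\leq2\sigma$, we get $\Delta(\eta,4aM\hat\nu_T)\leq2\Psi(\hat\nu_T)$. Jensen's inequality in the variable $s$ gives $\Psi(\hat\nu_T)\leq\Psi(\hat\nu)$, and Step~2 concludes.
\end{proof}

\subsection{The trade-off between defect and exponent}

One might hope to obtain a defect $C\eps$ with a number of evaluations nearly linear in $H$. This is impossible on general convex classes, even for adaptive algorithms. The exponent $1+1/J$ of Theorem~\ref{th:pilot} is optimal, up to a constant factor in $J$.

\begin{The}\label{th:tradeoff}
Let $J\geq1$ be an integer and $0<\eps\leq1/J$. For arbitrarily large values of $H$, there is a convex class $\calC$ on a finite space with the following two properties. It admits an $(H,J+3,\eps)$-scheme, and every adaptive algorithm with at most $H^{1+1/(J+1)}$ evaluations satisfies
\[
\sup_{\eta\in\calC}\E\,\Delta\big(\eta,\,H^{1/(J+1)}\hat\nu\big)\geq J\eps/4 .
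\]
\end{The}

\begin{proof}
The defect does not depend on the dominating measure, so we work with probability vectors. We let an integer $b$ tend to infinity, with $J$ and $\eps$ fixed, and set
\[
m=b^{J+1},\qquad N=m^4,\qquad H=3Jb^J\ln^3b,\qquad\theta=J\eps/2 .
\]
Then $H^{1+1/(J+1)}\leq m$ for large $b$, and $M'=H^{1/(J+1)}=o(b)$.

\step{1} \emph{The class.} The space consists of a point $o$ and of disjoint sets $E_1,\ldots,E_J$ with $N$ points each. Consider a tree with leaves at level $1$ and root at level $J+1$, in which each node of level $j+1$ has
\[
D_j=\big\lceil\exp(mb^{-j}\ln^3b)\big\rceil
\]
children. Level $j$ has at most $\exp(2mb^{-j}\ln^3b)$ nodes. To each node $v$ of level $j\leq J$, attach independently a uniformly random subset $B_v\subset E_j$ with $Nb^{-j}$ points.

A \emph{pattern} of level $j$ prescribes membership or non-membership for at most $m+1$ points of $E_j$, with at most $1+mb^{-j}\ln b$ memberships. Given the status of at most $m$ points, a further point belongs to $B_v$ with probability between $b^{-j}/2$ and $2b^{-j}$. Hence $B_v$ matches any given pattern with probability $p\geq\exp(-O(mb^{-j}\ln^2b))$, and $D_jp\geq\e^b$ for large $b$. We can therefore fix the sets $B_v$ so that:
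\begin{enumerate}
\item[(a)] for every node of level $j+1$ and every pattern of level $j$, of probability $p$, the number of children matching the pattern lies in $[D_jp/2,\,2D_jp]$;
\item[(b)] $|B_v\cap B_{v'}|\leq2Nb^{-2j}$ for all distinct nodes $v,v'$ of level $j$.
\end{enumerate}
Indeed, by Chernoff's bound, each of the $\exp(b^{O(1)})$ conditions in (a) fails with probability at most $2\exp(-\e^b/8)$. Each of the $\exp(o(m))$ conditions in (b) fails with probability at most $\exp(-m^2/3)$.

Let $u_v$ be the uniform distribution on $B_v$. With a path $v_1,\ldots,v_J$ going up from a leaf $v_1$, we associate the target
\[
(1-\theta)\delta_o+\frac\theta J\sum_{j=1}^Ju_{v_j}.
\]
The class $\calC$ is the convex hull of these targets.

\step{2} \emph{The scheme.} Any $\eta\in\calC$ can be written $(1-\theta)\delta_o+\frac\theta J\sum_v\xi(v)u_v$, where $\xi(v)$ is the total weight of the paths through $v$. Call a node of level $j$ \emph{light} if $b^j\xi(v)\leq1$, \emph{heavy} if $b^j\xi(v)>b$, and \emph{critical} otherwise.

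Along a path, $b^j\xi(v_j)$ is multiplied by at least $b$ at each step. Each path thus has at most one critical node, and the critical nodes carry a total mass at most $\theta/J=\eps/2$.

Let $w_j$ be the sum of $\xi(v)u_v$ over the light nodes of level $j$, and let $\bar u_j$ be uniform on $E_j$. By (b),
\[
\sum_{x\in E_j}\frac{w_j(x)^2}{\bar u_j(x)}\leq b^j\sum_{v\text{ light}}\xi(v)^2+2\leq3 .
\]
Since $(y-J)_+\leq y^2/(4J)$, we get $\Delta(w_j,J\bar u_j)\leq1/J$. Round the weight of each heavy node up to a power of two, denoted $\tilde\xi(v)$. The vector
\[
u=(1-\theta)\delta_o+\frac\theta J\Big(J\sum_{j=1}^J\bar u_j+\sum_{v\text{ heavy}}\tilde\xi(v)u_v\Big)
\]
has mass at most $J+3$, and $\Delta(\eta,u)\leq\eps/2+\theta/J=\eps$. Level $j$ has at most $b^{j-1}$ heavy nodes, each with $O(\ln b)$ possible rounded weights. For large $b$, the vector $u$ therefore takes at most $\exp(3Jmb^{-1}\ln^3b)=\e^H$ values. Normalizing them gives a scheme, by Example~\ref{ex:list}.

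\step{3} \emph{The lower bound.} Take the target associated with a uniformly random path. An evaluation at $x\in E_j$ only tells whether $x\in B_{v_j}$; we call a positive answer a \emph{hit}. Say that the history is \emph{regular} if it contains at most $mb^{-j}\ln b$ hits in $E_j$, for each $j$.

Given a regular history of at most $m$ evaluations, count the compatible paths level by level using (a), with and without the extra condition $x\in B_{v_j}$. For a point $x\in E_j$ not yet queried, this yields
\begin{equation}\label{eq:posterior}
\P(x\in B_{v_j}\mid\text{seed and history})\leq2\cdot4^Jb^{-j}.
\end{equation}
The expected number of hits in $E_j$ obtained from regular histories is thus at most $2\cdot4^Jmb^{-j}$. By Markov's inequality, the final history is regular with probability $1-O(1/\ln b)$.

The queried points other than $o$ carry a target mass at most $mb^J/N=o(1)$. On a regular final history, \eqref{eq:posterior} bounds the conditional mean of $\sum_x\min(\eta(x),M'\hat\nu(x))$, taken over the unqueried points $x\neq o$, by $2\cdot4^JM'/b=o(1)$. The expected defect is therefore at least $\theta-o(1)$, which exceeds $J\eps/4$ for large $b$.
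\end{proof}

\subsection{A simple counter-example for the entropy minimizer}

It is tempting to draw the pilot sample from the worst-case optimal proposal. However, that proposal gives to each region only the weight needed to \emph{find} a target located there, and ignores how much remains to be \emph{learned} in the region.

Let $q=\lceil\ln^2n\rceil$, and let $E$ be the disjoint union of a set $A$ of $n$ points and of an array $B$ with $n$ rows and $q$ columns. Let $\pi$ give mass $1/(n+q)$ to each point of $A$, and mass $1/(n(n+q))$ to each point of $B$. Let $\calC$ be the class of distributions under which all rows of $B$ have the same mass.

\begin{Pro}\label{pro:counter}
The entropy minimizer $\mu_\ast=\pi$ minimizes $\mu\mapsto\sup_{\eta\in\calC}\Ent(\eta\mid\mu)$. As $n\to\infty$, some pilot run of size $n\ln^{O(1)}n$ achieves cost $O(\ln n)$ with worst-case expected defect $o(1)$. At cost $O(\ln n)$, every pilot run of size $o(n^2/\ln^2n)$ drawn from $\mu_\ast$ has worst-case expected defect $1-o(1)$.
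\end{Pro}

\begin{proof}
The extreme points of $\calC$ are the Dirac masses on $A$ and the uniform distributions on sets with one point in each row. All have relative entropy $\ln(n+q)$, and $\pi$ is a mixture of them. Averaging over this mixture gives $\sup_\calC\Ent(\cdot\mid\mu)\geq\ln(n+q)+\Ent(\pi\mid\mu)$, with equality at $\mu=\pi$.

Rounding the masses of $\eta$ up to multiples of $1/|E|$ gives a vector of mass at most $2$, which takes at most $2^{3|E|}$ values. This is a $(3|E|,2,0)$-scheme. Apply Theorem~\ref{th:pilot} with $\eps=1/q$ and $J=\lceil\ln n\rceil$.

A sample of size $o(n^2/q)$ from $\pi$ visits $o(n)$ rows on average. Let the target be uniform on a set with one independent uniform point in each row. On the unvisited rows, the expected mass of $\min(\eta,M\hat\nu)$ is at most $M/q$, which is $o(1)$ if $M=O(\ln n)$.
\end{proof}

\section{Applications to adaptive importance sampling}\label{sec:appl}

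\subsection{Convex families of proposals}
In practice one often fixes a convex family $\calQ\subset\calD$ of proposals, such as a family of mixtures, and hopes that one of its members suits the target. Nothing else needs to be known about the target.

\begin{Cor}
Let $M\geq1$ and $0<\eps\leq1/4$. Let $\calQ\subset\calD$ be convex and contain an $(\eps/M)$-net in $L^1(\pi)$ of cardinality at most $\e^H$, with $H\geq3$. Put $L=\ln(H/\eps)$. There is a pilot run with at most $CMHL^3/\eps$ evaluations of $Z\eta$ such that
\[
\E\,\Delta(\eta,CLM\hat\nu)\leq CL\eps
\]
for every density $\eta$ that satisfies $\Delta(\eta,M\nu)\leq\eps$ for some $\nu\in\calQ$.
\end{Cor}
\begin{proof}
These densities form a convex class, because $\Delta$ is jointly convex. The net provides an $(H,M,2\eps)$-scheme for it, and Theorem~\ref{th:pilot} applies.
\end{proof}

For mixtures of $D$ given densities one can take $H=3+D\ln(3M/\eps)$, so that the pilot size is nearly linear in $D$. The output $\hat\nu$ need not belong to $\calQ$.

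\subsection{Relation to the cross-entropy method}
The cross-entropy method would ideally fit its proposal by maximum likelihood on exact draws from the target. Its iterations are a substitute for those unavailable draws. On a convex class with the entropy budget of~\cite{CHR}, a single pilot run is another substitute. The following is Theorem~\ref{th:pilot} applied to Example~\ref{ex:draws}.

\begin{Cor}
Let $\calC$ be convex and contain its entropy minimizer, with $h_\ast=\min_\calC\Ent(\cdot\mid\pi)$ and $\sup_\calC\Ent(\cdot\mid\pi)\leq h$. Suppose that some estimator, given $n$ independent draws from any $\eta\in\calC$, returns a proposal of cost $M\geq1$ and expected defect at most $\eps\in(0,1/2]$. Put $H=3+n(h-h_\ast)$ and $L=\ln(H/\eps)$. Then a pilot run with at most $CMHL^3/\eps$ evaluations of $Z\eta$ achieves cost $CLM$ and expected defect at most $CL\eps$ on $\calC$.
\end{Cor}

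The difference $h-h_\ast$ is the optimal \emph{logarithmic} cost of a fixed proposal found in~\cite{CHR}. Here it enters the number of evaluations linearly, up to logarithms.

\section{Defect, sample size and relative entropy}\label{sec:size}

The following bounds are elementary variants of those of Chatterjee and Diaconis~\cite{ChaDia}. The defect is the $\mathcal{E}_\gamma$ divergence that Block and Polyanskiy~\cite{BP} use for approximate rejection sampling. Let $X_1,\ldots,X_N$ be i.i.d.\ with density $\nu$, let $Y_i=(\eta/\nu)(X_i)$, and let $\eta^N(\ph)=\frac1N\sum_i\ph(X_i)Y_i$.

\begin{Pro}
For all $\eta,\nu\in\calD$ and $M>1$,
\[
\Delta(\eta,N\nu)\leq\sup_{|\ph|\leq1}\E\Big|\eta^N(\ph)-\int\ph\,\eta\,\d\pi\Big|\leq\sqrt{M/N}+2\Delta(\eta,M\nu).
\]
Moreover $\Delta(\eta,M\nu)\leq(\Ent(\eta\mid\nu)+1)/\ln M$, and if $\eta\leq\e^h$,
\[
\Ent\Big(\eta\,\Big|\,\frac{1+\nu}2\Big)\leq\ln(4M)+2h\,\Delta(\eta,M\nu).
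\]
\end{Pro}

\begin{proof}
Since $\min(\eta^N(1),1)\leq\frac1N\sum_i\min(Y_i,N)$, we have $\E(1-\eta^N(1))_+\geq\Delta(\eta,N\nu)$. For the upper bound, write $\eta=\min(\eta,M\nu)+(\eta-M\nu)_+$. The first part is estimated without bias and with variance at most $M/N$. The second part contributes at most $\Delta(\eta,M\nu)$ to the integral, and at most as much to the mean absolute value of the estimator.

The next bound is Markov's inequality for $\ln_+(\eta/\nu)$, whose mean under $\eta$ is at most $\Ent(\eta\mid\nu)+1$. For the last one, the set $\set{\eta>2M\nu}$ has mass at most $2\Delta(\eta,M\nu)$ under $\eta$. The ratio $2\eta/(1+\nu)$ is at most $2\e^h$ on this set, and at most $4M$ elsewhere.
\end{proof}

For targets bounded by $\e^h$, the output of Theorem~\ref{th:pilot} mixed with the reference measure thus has an expected entropic log-cost, in the sense of~\cite{CHR}, of at most $\ln(CJM)+CJh\eps$.

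\appendix

\section{A lemma on medians}

\begin{Lem}\label{lem:median}
Let $f_1,\ldots,f_k$ be i.i.d.\ with values in a finite set. Let $R$ be a random non-negative function on $E$ with $\bar R=\E R\in L^1(\pi)$, such that the law of $(f_i,R)$ does not depend on $i$. Given $f_1$, let $R^\ast$ be the pointwise median of $r_k=1+2\lceil\log_2k\rceil$ independent draws from the conditional law of $R$. Then
\[
\E\norm{(R^\ast-16\bar R)_+}\leq\frac{257}{k}\norm{\bar R}.
\]
\end{Lem}

\begin{proof}
Fix $x\in E$ and $t>16\bar R(x)$, and let $V=\one\set{R(x)>t}$. Put $\bar p=\E V\leq1/16$ and $p=\E(V\mid f_1)$. The variables $\E(V\mid f_i)-\bar p$ all have the same law, and they are the projections of $V-\bar p$ on $k$ orthogonal subspaces of $L^2$. Bessel's inequality gives $k\,\Var(p)\leq\Var(V)\leq\bar p$. By Chebyshev's inequality,
\[
\P(p>1/8)\leq256\,\bar p/k .
\]
Write $r_k=2s+1$, so that $2^s\geq k$. On the event $\set{p\leq1/8}$,
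\[
\P(R^\ast(x)>t\mid f_1)\leq\binom{2s+1}{s+1}p^{s+1}\leq p\,(4p)^s\leq p/k .
\]
Hence $\P(R^\ast(x)>t)\leq\frac{257}k\,\P(R(x)>t)$. It remains to integrate over $t>16\bar R(x)$ and then over $x$.
\end{proof}

\section{A compactness lemma}

\begin{Lem}\label{lem:compact}
Let $\calC\subset\calD$ and $t,B,\delta,\alpha>0$. Suppose that, for each finite $\calA\subset\calC$, there are $\mu\in\calD$ and a law $Q$ on $\set{g\geq0:\norm{g}\leq B}$ such that
\[
Q\set{g:\Delta(\eta,t\mu+g)\leq\delta}\geq\alpha
\]
for all $\eta\in\calA$. Then a single pair $(\mu,Q)$ has this property for all $\eta\in\calC$.
\end{Lem}

\begin{proof}
By the Borel isomorphism theorem, the $\sigma$-field of $E$ is generated by a compact metrizable topology. Let $\mathcal{X}$ be the set of probability measures on $E$, and $\mathcal{Y}$ the set of non-negative measures of mass at most $B$. Both are compact and metrizable for weak convergence. So is the set $\mathcal{P}(\mathcal{Y})$ of laws on $\mathcal{Y}$.

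For a finite measure $u$, extend the definition of the defect by
\[
\Delta(\eta,u)=(\eta\pi-u)_+(E)=\sup_\ph\Big(\int\ph\,\eta\,\d\pi-\int\ph\,\d u\Big),
\]
where $\ph$ ranges over continuous functions with values in $[0,1]$. This is lower semicontinuous in $u$. The set $G_\eta=\set{(\mu,g):\Delta(\eta,t\mu+g)\leq\delta}$ is therefore closed. By the portmanteau theorem, so is
\[
\set{(\mu,Q)\in\mathcal{X}\times\mathcal{P}(\mathcal{Y}):\ (\delta_\mu\otimes Q)(G_\eta)\geq\alpha}.
\]
By assumption these sets have the finite intersection property. They thus have a common point $(\mu,Q)$.

The defect does not depend on the part of $u$ that is singular with respect to $\pi$. We replace $\mu$ and each $g$ by the densities of their absolutely continuous parts. This operation is measurable, by martingale differentiation along finite partitions. Finally, we add a constant to $\mu$ so that it has mass one, which can only decrease the defect.
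\end{proof}

\end{document}
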